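# Small Bags Need Symmetry: A Rate Dichotomy for Bagged $k$-Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagged $k$-distances score anomalies by averaging nearest-neighbor distances over disjoint subsamples, called bags. Their known AUC guarantees go through density estimation and need large bags, although the AUC depends only on the order of the scores. We ask for which distributions the bags can stay small. For uniform anomalies on a ball in $\mathbb R^d$, $d\ge2$, bags of bounded size give vanishing AUC regret if and only if the density is radial and nonincreasing, and the regret is then $O(1/n)$. At every other smooth density satisfying a generic nondegeneracy condition, the regret is at least of order $n^{-4/(d+4)}$, and at least of order $s^{-4/d}$ with bags of size $s$. The first bound holds for every score that is monotone in the distances to the sample, even one designed for that density. Both exponents are sharp. On the cube, with coordinate symmetry in place of radial symmetry, the necessary condition and both lower bounds still hold. The cause is geometric: without symmetry, there are two points such that the one with no larger density has more mass in the ball of every radius.

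**Keywords:** anomaly detection, weighted $k$-distances, bagging, AUC regret, individual lower bounds, moving planes

## 1. Introduction

Unsupervised anomaly detection orders points from typical to unusual without labels. Many standard scores use distances to the data, such as the $k$-th neighbor distance (Ramaswamy et al., 2000), the average of the first $k$ distances (Angiulli and Pizzuti, 2002) and the distance-to-measure (Gu et al., 2019).

Cai et al. (2025) average a weighted $k$-distance over $B$ disjoint bags of size $s$. For Lipschitz densities on a cube with uniform anomalies, their algorithm BRDAD has AUC regret $O(n^{-1/(d+2)})$ up to logarithms. Their proof converts the score into a density estimate and takes $s\asymp(n/\log n)^{(d+1)/(d+2)}$. They also observe that only the order of the scores matters for detection. A poor density estimate can still put all points in the right order, which suggests the question of this paper:

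> *For which distributions can the bags stay small, and how much is gained by having to get only the order right?*

The related literature falls into three groups.

The first concerns subsampling. Sugiyama and Borgwardt (2013), Zimek et al. (2013) and Ting et al. (2017) explain why small subsamples can work well for neighbor-based detectors. They do not identify the distributions for which small subsamples reach the optimal ranking.

The second concerns lower bounds. Minimax bounds for ranking (Clémençon and Robbiano, 2011) describe the worst member of a class and say nothing about a given density. Saturation at a given distribution is classical for nonnegative kernel density estimates (Devroye and Györfi, 1985), and the rate $n^{-4/(d+4)}$ governs nonnegatively weighted neighbor classifiers (Samworth, 2012). These results rest on a nonvanishing bias. In ranking, a bias that is a function of the density can be harmless, so one must decide when all of the bias is of this kind.

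The third is the method of moving planes (Alexandrov, 1962; Serrin, 1971; Gidas et al., 1979), which we borrow. Its closest uses treat Riesz potentials (Reichel, 2009), integral systems of Wolff type (Chen and Li, 2011), and sets that meet all balls of one radius centered on their boundary in equal volume (Bucur and Fragalà, 2021). Carrillo et al. (2019) prove a related symmetry theorem for densities determined by a linear potential of themselves.

We make three contributions.

*(i)* We show that bags of bounded size are consistent only for symmetric unimodal densities. No smoothness is assumed. On the ball the condition is also sufficient, with regret $O(1/n)$.

*(ii)* We prove sharp lower bounds, in both the sample size and the bag size, at each nondegenerate density that fails this condition. To our knowledge, no bound of this kind was available for distance-based anomaly detection.

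*(iii)* We derive the lower bounds from a geometric theorem that involves no equation or estimator: every such density has an *inverted pair* of points.

Section 2 defines the model and the scores, and Section 3 states the results. Section 4 breaks the lower bounds into three building blocks. Section 5 contains the proofs, and Section 6 concludes.

## 2. Methodology

### 2.1 Preliminaries

Let $d\ge2$. The window $\mathcal X$ is either the open unit ball or the cube $(-1,1)^d$. We write $|\cdot|$ for the Euclidean norm, $\mu$ for Lebesgue measure, $B(x,r)$ for the closed ball and $V_d=\mu(B(0,1))$. Positive constants $c,C$, and the constants in $\lesssim$ and $\asymp$, may depend on the distribution and may change from line to line.

**Assumption 1.** The data $X_1,\dots,X_n$ are i.i.d. from $\mathrm P=(1-\Pi)\mathrm P_0+\Pi\,\mathrm P_1$, where $\Pi\in(0,1)$, the anomaly distribution $\mathrm P_1$ is uniform on $\mathcal X$, and $\mathrm P_0$ has a bounded density $f_0$ on $\mathcal X$.

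The density $f$ of $\mathrm P$ thus satisfies $0<\underline c\le f\le\overline c$ on $\mathcal X$. Put
$$F_x(r):=\mathrm P(B(x,r)),\qquad L(x):=\max_{z\in\overline{\mathcal X}}|z-x|,\qquad \iota(t):=\mathbf 1\{t>0\}+\tfrac12\mathbf 1\{t=0\}.$$
The AUC of a score $S$ is $\mu(\mathcal X)^{-1}\iint f_0(x)\,\iota(S(y)-S(x))\,dx\,dy$. Grouping $(x,y)$ with $(y,x)$ shows that its shortfall from the optimal AUC is
$$\mathrm{Reg}(S)=\frac1{(1-\Pi)\mu(\mathcal X)}\iint_{\mathcal X^2}\big(f(x)-f(y)\big)_+\,\iota\big(S(x)-S(y)\big)\,dx\,dy.\tag{1}$$

### 2.2 Bagged Weighted $k$-Distances and Monotone Scores

Split $n=Bs$ observations into $B$ bags of size $s$. Let $R^b_{s,(i)}(x)$ be the distance from $x$ to its $i$-th nearest neighbor in bag $b$. For probability vectors $w^1,\dots,w^B$, the *bagged weighted $k$-distance* is
$$R_n^B(x):=\frac1B\sum_{b=1}^B\sum_{i=1}^sw_i^b\,R^b_{s,(i)}(x).$$
A *monotone score* is any score of the form
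$$S_n(x)=T(|x-X_1|,\dots,|x-X_n|),$$
where $T$ is Borel and nondecreasing in each argument. Examples are $R_n^B$, the distance-to-measure, and the negative of a kernel density estimate with a nonincreasing radial kernel.

The weights and $T$ may be random, provided they are independent of $X_1,\dots,X_n$. This covers BRDAD, which learns its weights on a separate half of the data. By conditioning, we treat them as deterministic in the proofs.

### 2.3 Centered Densities

The *admissible directions* are all unit vectors for the ball, and the signed coordinate vectors for the cube. A line in an admissible direction $e$ that meets $\overline{\mathcal X}$ does so in a *chord* $\{z'+te:|t|\le l\}$ with $z'\perp e$.

We call $f$ **centered** if, after a change on a null set, it is even in $t$ and nonincreasing in $|t|$ on all such chords. On the ball, this means that $f$ is radial and nonincreasing. On the cube, it means that $f$ is a coordinatewise nonincreasing function of $(|z_1|,\dots,|z_d|)$.

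Our lower bounds use a Morse condition. The *faces* of the cube are its closed faces of positive dimension, including $\overline{\mathcal X}$. The only face of the ball is $\overline{\mathcal X}$. Let $\nabla_{\mathcal F}$ denote the gradient along a face $\mathcal F$.

**Assumption 2.** The density $f$ is the restriction of a $C^3$ function on $\mathbb R^d$, also written $f$. For every face $\mathcal F$, each zero of $\nabla_{\mathcal F}f$ in $\mathcal F$ lies in the relative interior of $\mathcal F$, and the Hessian along $\mathcal F$ is nonsingular there.

This condition is generic. By Sard's theorem, for any $C^3$ function $f$ it holds for $f(z)+v\cdot z$ for almost every $v\in\mathbb R^d$.

## 3. Theoretical Results

### 3.1 Bags of Bounded Size

**Theorem 1.** *Let Assumption 1 hold. If some sequence of bagged weighted $k$-distances with bounded $s$ and $B\to\infty$ satisfies $\mathbb E\,\mathrm{Reg}(R_n^B)\to0$, then $f$ is centered.*

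**Theorem 2.** *Let Assumption 1 hold on the ball, and let $f$ be centered. For each $s$ there is $C=C(f,s)$ such that, for all $B$ and all weights,*
$$\mathbb E\,\mathrm{Reg}(R_n^B)\le C/B=Cs/n.$$

Thus, on the ball, either every fixed bag size is consistent with all weights, or none is consistent with any. The density need not be continuous.

### 3.2 Lower Bounds without Symmetry

**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose that $f$ is not centered. Then there is $c=c(f)>0$ such that:*

*(i) for every $n$ and every monotone score, $\ \mathbb E\,\mathrm{Reg}(S_n)\ge c\,n^{-4/(d+4)}$;*

*(ii) for all $s$, $B$ and weights, $\ \mathbb E\,\mathrm{Reg}(R_n^B)\ge c\,s^{-4/d}$.*

Neither exponent can be improved.

**Theorem 4.** *On the ball there is a density that satisfies Assumptions 1 and 2, is not centered, and for which the bagged $1$-distance, with $w^b=(1,0,\dots,0)$, satisfies*
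$$\mathbb E\,\mathrm{Reg}(R_n^B)\lesssim s^{-4/d}+1/B.$$
*With $s\asymp n^{d/(d+4)}$, it attains both bounds of Theorem 3.*

### 3.3 Comments and Discussions

Theorems 2 and 3 give a dichotomy on the ball. Under Assumption 2, the best regret of a monotone score is either $O(1/n)$ or $\Omega(n^{-4/(d+4)})$. No rate in between occurs, and symmetry alone decides the case. An arbitrarily small generic linear tilt moves a smooth centered density from the first case to the second.

Theorem 3 is not a minimax statement. It holds at each single density, however smooth, and the score may be chosen with full knowledge of $f$. In particular, it applies on the cube of Cai et al. (2025) to every rule that selects the weights on independent data. It does not apply to scores such as LOF or isolation forests, or to signed weights.

## 4. Error and Complexity Analysis

### 4.1 The Lower Bounds: Three Building Blocks

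In this section, Assumptions 1 and 2 hold. We call $(x,y)\in\overline{\mathcal X}\times\mathcal X$ an **inverted pair** if
$$F_y(r)>F_x(r)\qquad\text{for all }0<r\le L(y)\tag{2}$$
and one of the following holds:

- *Boundary type:* $x\in\partial\mathcal X$ and $f(y)<f(x)<2f(y)$.
- *Interior type:* $x\in\mathcal X$, $f(x)=f(y)$, $\nabla f(y)\ne0$ and $\Delta f(y)>\Delta f(x)$.

So $y$ is no denser than $x$, but it looks denser at every scale. The first block is the geometric core of the paper.

**Proposition 5.** *If $f$ is not centered, then it has an inverted pair.*

The second block spreads one pair into many. Set $\beta=0$ for the boundary type and $\beta=2$ for the interior type.

**Proposition 6.** *Given an inverted pair, for every small $h>0$ there is a set $\mathcal P_h\subset\mathcal X^2$ with*
$$\iint_{\mathcal P_h}(f(x)-f(y))_+\,dx\,dy\gtrsim\begin{cases}h,&\beta=0,\\ h^4,&\beta=2,\end{cases}$$
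*such that all $(x,y)\in\mathcal P_h$ satisfy*
$$F_y(r)-F_x(r)\ge\begin{cases}-Ch^\beta r^d,&0\le r\le h,\\ c\,r^{d+\beta},&h\le r\le L(y).\end{cases}\tag{3}$$
*Moreover, $|x-y|$ and $\operatorname{dist}(y,\partial\mathcal X)$ are bounded below uniformly in $h$, and so is $\operatorname{dist}(x,\partial\mathcal X)$ if $\beta=2$.*

All evidence that $x$ is denser than $y$ therefore lies at radii below $h$. The third block says when this evidence cannot be used.

**Proposition 7.** *There are $\kappa,c>0$ such that, for all $(x,y)\in\mathcal P_h$:*

*(i) if $nh^{d+2\beta}\le\kappa$, then $\mathbb E\,\iota(S_n(x)-S_n(y))\ge c$ for every monotone score;*

*(ii) if $h\le\kappa s^{-1/d}$ and $B\ge s^{4/d}$, then $\mathbb E\,\iota(R_n^B(x)-R_n^B(y))\ge c$ for all weights.*

### 4.2 Complexity Analysis

Suppose the bags are processed in parallel and the target regret is $\varepsilon$. For a centered density on the ball, $O(1/\varepsilon)$ bags of constant size suffice. In the setting of Theorem 3, each bag must contain $\Omega(\varepsilon^{-d/4})$ points, however many bags there are, and the whole sample must contain $\Omega(\varepsilon^{-1-d/4})$ points.

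## 5. Proofs

### 5.1 Ball Probabilities and Reflections

Write $\bar f=f\mathbf 1_{\mathcal X}$ and $\Omega(x,r)=\{\zeta\in B(0,r):x+\zeta\in\mathcal X\}$. The functions $F$ and $L$ are continuous, and $F_x$ is strictly increasing on $[0,L(x)]$. Uniformly in $x\in\overline{\mathcal X}$,
$$F_x(r)\asymp r^d\quad(r\le L(x)),\qquad F_x'(r)\lesssim r^{d-1}.\tag{4}$$
For the lower bound, shrink $\mathcal X$ toward $x$ by the factor $r/L(x)$.

If $f$ is $C^1$ and $\nu$ is the outer normal of $\mathcal X$, then the derivative with respect to $x$ in direction $u$ is
$$\partial_uF_x(r)=\int_{\partial B(x,r)}\bar f(z)\,\frac{u\cdot(z-x)}r\,dS=\int_{B(x,r)\cap\mathcal X}\partial_uf-\int_{B(x,r)\cap\partial\mathcal X}f\,u\cdot\nu\,dS.\tag{5}$$
This holds, and is continuous in $(x,r)$, wherever $\partial B(x,r)\cap\partial\mathcal X$ has zero area. The only exception is $(x,r)=(0,1)$ for the ball, which we never use.

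Fix an admissible $e$ and a level $\lambda\in(0,1]$. Suppressing $\lambda$ from the notation, define
$$\xi(z)=z\cdot e-\lambda,\qquad\sigma z=z-2\xi(z)e,\qquad H=\{\xi>0\},\qquad\Sigma=\overline{\mathcal X}\cap\overline H,\qquad g=\bar f\circ\sigma-\bar f.$$
The reflection $\sigma$ maps the chord $[-l,l]$ to $[2\lambda-l,2\lambda+l]$. Hence $\sigma$ maps $\mathcal X\cap H$ into $\mathcal X$. Also, $\sigma\mathcal X\setminus\overline{\mathcal X}$ is a nonempty open subset of $H$ on which $g\ge\underline c$.

We say that $\lambda$ **folds** if $g\ge0$ almost everywhere on $H$. The level $1$ folds. The set of folding levels is closed in $(0,1]$, since $g\mathbf 1_H$ is $L^1$-continuous in $\lambda$.

The function $g$ is odd under $\sigma$, and $B(x,r)\cap B(\sigma x,r)$ is $\sigma$-invariant. So, for $x\in H$,
$$F_{\sigma x}(r)-F_x(r)=\int_{B(x,r)}g=\int_{B(x,r)\setminus B(\sigma x,r)}g,\tag{6}$$
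and the last domain lies in $H$.

For a $C^1$ function $\phi$, put
$$Q_\lambda\phi(z)=\int_0^2\partial_e\phi(z-\theta\xi(z)e)\,d\theta.$$
This is continuous in $(z,\lambda)$. It satisfies $\phi-\phi\circ\sigma=\xi\,Q_\lambda\phi$, and it equals $2\partial_e\phi$ on $\{\xi=0\}$.

### 5.2 Proofs Related to Bags of Bounded Size

For fixed $s$ and $w$, the mean score of one bag is
$$\rho(x)=\int_0^\infty\Phi(F_x(r))\,dr,\qquad\Phi(u)=\sum_iw_i\Pr(\mathrm{Bin}(s,u)<i).$$
The polynomial $\varphi(u):=-\Phi'(u)=\sum_iw_i\,s\binom{s-1}{i-1}u^{i-1}(1-u)^{s-i}$ is positive on $(0,1)$.

**Lemma 8.** *The function $\rho$ is $C^1$. If $\lambda$ folds, then $Q_\lambda\rho>0$ on $\Sigma$.*

*Proof.* The score of one bag is 1-Lipschitz. At a given $x$, it is almost surely differentiable, with gradient $\sum_jw_{\mathrm{rank}(j)}(x-X_j)/|x-X_j|$. Given $X_j=z$, the rank of $X_j$ is $1+\mathrm{Bin}(s-1,F_x(|x-z|))$. By dominated convergence,
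$$\nabla\rho(x)=\int\varphi\big(F_x(|x-z|)\big)\frac{x-z}{|x-z|}\,\bar f(z)\,dz,$$
and this is continuous in $x$.

Let $x\in\Sigma$ with $\xi(x)=0$. Pairing $z$ with $\sigma z$ gives
$$\partial_e\rho(x)=\int_H\varphi\big(F_x(|x-z|)\big)\frac{\xi(z)}{|x-z|}\,g(z)\,dz.\tag{7}$$
The integrand is nonnegative. It is positive on $\sigma\mathcal X\setminus\overline{\mathcal X}$, where $0<|x-z|=|x-\sigma z|<L(x)$.

Now let $\xi(x)>0$. By (6), $F_{\sigma x}\ge F_x$. The inequality is strict for $|z-x|<r<|z-\sigma x|$, for any $z\in\sigma\mathcal X\setminus\overline{\mathcal X}$. Since $\Phi$ is strictly decreasing, $\rho(x)>\rho(\sigma x)$. ∎

**Proof of Theorem 1.** Pass to a subsequence along which $s$ is constant and $B^{-1}\sum_bw^b$ converges to some $w$. Then $R_n^B(x)\to\rho(x)$ in probability for each $x$. By (1) and Fatou's lemma, $f(x)\le f(y)$ for almost every pair with $\rho(x)>\rho(y)$. This set of pairs is open, so averaging over small balls gives
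$$\rho(x)>\rho(y)\ \Longrightarrow\ f(x)\le f(y)\qquad\text{for all Lebesgue points }x,y\in\mathcal X\text{ of }f.\tag{8}$$

Fix $e$ and suppose that $\lambda$ folds. By Lemma 8 and compactness, $Q_{\lambda'}\rho>0$ on the cap $\overline{\mathcal X}\cap\{z\cdot e\ge\lambda'\}$ for all $\lambda'$ near $\lambda$. By (8), these levels fold too. The set of folding levels is thus open, closed and nonempty, so it is all of $(0,1]$.

Apply Lemma 8 to both $e$ and $-e$. On each chord, $\rho(z'+t'e)<\rho(z'+te)$ whenever $|t'|<|t|$. So $\rho$ is even in $t$ and strictly increasing in $|t|$, and its level sets are null.

Let $G(t)$ be the supremum of $\underline c$ and of the values $f(x)$ at Lebesgue points with $\rho(x)\ge t$. Then $G$ is nonincreasing, and (8) gives $G(\rho(x)+)\le f(x)\le G(\rho(x))$ at Lebesgue points. Since $G$ has countably many jumps, $f=G\circ\rho$ almost everywhere. Hence $f$ is centered. ∎

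**Proof of Theorem 2.** If $f$ is constant almost everywhere, the regret is zero, so assume it is not. Every level folds and $\rho$ is radial. We claim that
$$\partial_e\rho(\lambda e)\ge c\lambda\qquad\text{for }0<\lambda\le1.$$
By linearity in $w$, it suffices to treat the $s$ vertices of the simplex, so $c$ will not depend on $w$. By Lemma 8 and continuity, it suffices to treat small $\lambda$.

On the half ball $\{\zeta\in\mathcal X:\zeta\cdot e>0\}$, the distribution $\partial_ef$ is nonpositive and nonzero. So there is a smooth $\chi\ge0$, compactly supported there, with $\int f\,\partial_e\chi>0$. Substitute $z=\lambda e+\zeta$ in (7). For small $\lambda$, the factor multiplying $g\ge0$ is at least $c\chi(\zeta)$. Therefore
$$\partial_e\rho(\lambda e)\ge c\int\chi(\zeta)\big(\bar f(\zeta-\lambda e)-\bar f(\zeta+\lambda e)\big)\,d\zeta=2c\lambda\int f\,\partial_e\chi+o(\lambda),$$
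which proves the claim.

For $|x|<|y|$, the difference $R_n^B(y)-R_n^B(x)$ is thus an average of $B$ independent variables in $[-2,2]$, each with mean at least $c(|y|^2-|x|^2)$. By Hoeffding's inequality, it is nonpositive with probability at most $\exp(-cB(|y|^2-|x|^2)^2)$.

Write $f(x)=\phi(|x|^2)$. Since $d\ge2$, the image of Lebesgue measure on $\mathcal X$ under $x\mapsto|x|^2$ has a bounded density. By (1),
$$\mathbb E\,\mathrm{Reg}(R_n^B)\lesssim\int_0^1e^{-cBt^2}\int_0^{1-t}\big(\phi(u)-\phi(u+t)\big)\,du\,dt\le\overline c\int_0^\infty te^{-cBt^2}dt\lesssim\frac1B.\qquad∎$$

### 5.3 Proofs Related to Inverted Pairs

Here Assumptions 1 and 2 hold and $f$ is not centered. If all levels folded in all admissible directions, $f$ would be centered by continuity. So fix a direction $e$ in which some level does not fold, and let $\lambda\in(0,1]$ be the supremum of the levels that do not fold. All levels in $[\lambda,1]$ fold. From now on, $\xi,\sigma,H,\Sigma,g$ refer to this $\lambda$.

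Put $q=-Q_\lambda f$, so that $f\circ\sigma-f=\xi q$. The function $q$ is $C^2$ and $\sigma$-invariant, and it equals $-2\partial_ef$ on $\{\xi=0\}$. Each level $\lambda'$ that does not fold has a point in its cap where $-Q_{\lambda'}f<0$. Letting $\lambda'\uparrow\lambda$ shows that the compact set
$$Z=\{z\in\Sigma:q(z)\le0\}$$
is nonempty. If $\lambda<1$, then folding at all levels in $[\lambda,1)$ and continuity give
$$q\ge0\quad\text{and}\quad\partial_ef\le0\qquad\text{on }\Sigma.\tag{9}$$

Let $\xi_0=\max_Z\xi$ and $Z_0=Z\cap\{\xi=\xi_0\}$. The next lemma handles all radii that are bounded away from zero.

**Lemma 9.** *Let $z_0\in Z_0$ and $r_0>0$. There is $\delta>0$ with the following property. If $x\ne y$ lie in $\overline{\mathcal X}$ and*
$$|x-z_0|<\delta,\qquad|y-\sigma z_0|<\delta,\qquad\Big|\frac{x-y}{|x-y|}-e\Big|<\delta,$$
*then $F_y(r)>F_x(r)$ for all $r\in[r_0,L(y)]$.*

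*Proof.* We have $g\ge0$ on $H$, and $g>0$ on the open set
$$W=\sigma\mathcal X\cap\big(\{\xi>\xi_0\}\cup\overline{\mathcal X}^{\,c}\big)\subset H.$$
On the line through a chord of $\mathcal X$, the set $W$ is the nonempty interval from $\max\{2\lambda-l,\min(\lambda+\xi_0,l)\}$ to $2\lambda+l$. These endpoints vary continuously, so $W$ is connected. Also $z_0\in\overline W$, because $z_0+\theta e\in\sigma\overline{\mathcal X}\cap\{\xi>\xi_0\}$ for small $\theta>0$.

Let $p\in\overline{\mathcal X}$ be any point farthest from $z_0$. Since $z_0\cdot e>0$, the point $p$ is the lower end of its chord. Thus $p\cdot e\le0$ and $\sigma p\in\overline W$. Note that $|\sigma p-\sigma z_0|=L(z_0)$.

Suppose first that $\xi_0>0$, and let $0<r<L(z_0)$. The sets $\{z\in W:|z-z_0|<r\}$ and $\{z\in W:|z-\sigma z_0|>r\}$ are open and nonempty, and they cover $W$. Hence they intersect, and (6) gives $F_{\sigma z_0}(r)>F_{z_0}(r)$. Moreover $L(\sigma z_0)<L(z_0)$, because $|\sigma z_0\cdot e|<z_0\cdot e$. The claim follows by continuity and compactness.

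Now suppose that $\xi_0=0$, so $\sigma z_0=z_0$. By compactness, we can choose $r_1<L(z_0)$ and $\delta$ so that every $z\in\overline{\mathcal X}$ with $|z-y|\ge r_1$ has $z\cdot e\le\lambda/2$. For such $z$ and small $\delta$,
$$|z-x|^2-|z-y|^2=(x-y)\cdot(x+y-2z)>0.$$
For $r_1\le r\le L(y)$, it follows that $B(x,r)\cap\mathcal X\subset B(y,r)\cap\mathcal X$. The difference of these sets has positive measure near any $z\in\overline{\mathcal X}$ with $|z-y|=r$. So $F_y(r)>F_x(r)$.

For $r_0\le r\le r_1$, the sphere $\partial B(z_0,r)$ meets the connected set $W$. By (5),
$$-\partial_eF_{z_0}(r)=\int_{\partial B(z_0,r)\cap H}g\,\frac\xi r\,dS>0.$$
By continuity, this inequality persists, uniformly in $r\in[r_0,r_1]$, for centers near $z_0$ and directions near $e$. Integrating along the segment from $x$ to $y$ completes the proof. ∎

**Proof of Proposition 5.** Call $z\in\Sigma$ a *front point* if it is the upper end of its chord. For the ball, these are the points of $\Sigma\cap\partial\mathcal X$. For the cube, they form the facet $\{z\cdot e=1\}$. We distinguish three cases.

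***Case 1: $Z_0$ contains a front point $z_0$, and $\xi_0>0$.***

Then $\lambda<1$. By (9), $y_0=\sigma z_0$ satisfies $f(y_0)=f(z_0)$. Let $\mathcal F$ be the face that has $y_0$ in its relative interior. The point $z_0$ lies on the relative boundary of $\mathcal F$, at a place where $\mathcal F$ has a unique outer normal $\nu$, and $\nu\cdot e>0$.

We claim that $\nabla_{\mathcal F}f(y_0)\ne0$. Otherwise, for $z\in\mathcal F$ near $z_0$,
$$f(z)\le f(\sigma z)=f(z_0)+O(|z-z_0|^2),$$
so $\nabla_{\mathcal F}f(z_0)$ is a nonnegative multiple of $\nu$. As $\partial_ef(z_0)\le0$, this multiple is zero, contrary to Assumption 2.

Hence there are points $y\in\mathcal X$ arbitrarily close to $y_0$ with $f(y)<f(z_0)<2f(y)$. For $y$ near $y_0$ and small $r$, we have $\mu(\Omega(y,r))\ge2\mu(\Omega(z_0,r))$. Indeed, $y_0$ is an interior point for the ball, and it lies on one facet fewer than $z_0$ for the cube. Since $f(y_0)=f(z_0)$, there is a fixed $r_0$ such that $F_y(r)>F_{z_0}(r)$ for $r\le r_0$ and all $y\in\mathcal X$ near $y_0$. By Lemma 9, $(z_0,y)$ is an inverted pair of boundary type.

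***Case 2: $Z_0$ contains a front point $z_0$, and $\xi_0=0$.***

Here $\partial_ef(z_0)=-q(z_0)/2\ge0$. Let $\mathcal F$ be the face that has $z_0-\theta e$ in its relative interior for small $\theta>0$. By Assumption 2, $\nabla_{\mathcal F}f(z_0)\ne0$. Normalize the vector
$$-e-\epsilon\nabla_{\mathcal F}f(z_0)-\epsilon'z_0,\qquad0<\epsilon'\ll\epsilon\ll1.$$
This gives unit vectors $u$, arbitrarily close to $-e$, such that $\partial_uf(z_0)<0$ and $z_0+\tau u\in\mathcal X$ for small $\tau>0$.

On $\partial\mathcal X$ near $z_0$ we have $-u\cdot\nu\ge0$, and $-u\cdot\nu\ge c$ at upper ends of chords. These ends occupy area at least $cr^{d-1}$ in $B(z_0,r/2)$. Integrating the last expression in (5) along the segment gives, for small $\tau$ and $r$,
$$F_{z_0+\tau u}(r)-F_{z_0}(r)\ge c\min(\tau,r)\,r^{d-1}-C\tau r^d.$$
The constants do not depend on $u$. So the right side is positive for $\tau,r\le r_0$, with $r_0$ independent of $u$. Now choose $u$ close enough to $-e$, and then $\tau$ small enough, for Lemma 9 to apply. Then $(z_0,z_0+\tau u)$ is an inverted pair of boundary type.

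***Case 3: $Z_0$ contains no front point.***

Then $\lambda<1$ and (9) holds. We adapt Hopf's barrier argument so that it controls all small radii at once.

*Step 1: touching from below.* For $z\in Z_0$, the $C^2$ function $\theta\mapsto q(z+\theta e)$ vanishes at $0$. It is nonnegative on both sides of $0$, by (9) and, when $\xi_0=0$, by $\sigma$-invariance. So it is $O(\theta^2)$.

Let $\psi(\xi)=(|\xi|-\xi_0)_+^{7/4}$. For each $t>0$, the minimum of $q-t\psi(\xi)$ over $\Sigma$ is then a negative number $-m$. Let $x$ be a minimizer, and put
$$y=\sigma x,\qquad a=\xi(x),\qquad\eta=a-\xi_0,\qquad\gamma=f(y)-f(x)=a\,q(x).$$
We have $0<\eta\le a\le1$ and $0<q(x)<t\eta^{7/4}$. Along a sequence $t\to0$, the points $x$ converge to some $z_0\in Z_0$, and $\eta\to0$. We work along this sequence, and the constants below do not depend on $t$.

Let $\mathcal F$ be the face that has $z_0$ in its relative interior. Since $z_0$ is not a front point, $\mathcal F$ is parallel to $e$ and also has $\sigma z_0$ in its relative interior. Let $\mathcal C$ be the intersection of the open half-spaces defined by the facets containing $\mathcal F$, with $\mathcal C=\mathbb R^d$ if there are none. This set is invariant under $\sigma$ and under translations along $\mathcal F$. Fix $r_0\le1$ such that $\mathcal X$ coincides with $\mathcal C$ within distance $2r_0$ of $z_0$ and of $\sigma z_0$.

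*Step 2: the gain.* Let $r\le r_0$. The set $\Omega:=\Omega(x,r)=\Omega(y,r)$ is symmetric about $e^\perp$ and contains an open orthant of $B(0,r)$.

The function $\xi\,(q-t\psi(\xi)+m)$ is odd under $\sigma$ and nonnegative on $\Sigma$. As in (6), its integral over $B(x,r)\cap\mathcal C$ is nonnegative. Put $\Psi(\xi)=\xi\psi(\xi)$, and note that $\gamma=t\Psi(a)-ma$. We obtain
$$F_y(r)-F_x(r)-\gamma\mu(\Omega)\ge t\int_\Omega\big(\Psi(a+\zeta\cdot e)-\Psi(a)\big)\,d\zeta.$$

The derivative $\Psi'$ is even and is nondecreasing on $[0,\infty)$. On $(\xi_0,2]$ we have $\Psi''(\xi)\ge\frac{21}{16}\,\xi\,(\xi-\xi_0)^{-1/4}\ge\xi$. So, for $0\le v\le1$,
$$\Psi'(a+v)-\Psi'(a-v)\ge\int_{\max(a,v)}^{a+v}\xi\,d\xi\ge av.$$
Integrating gives $\Psi(a+v)+\Psi(a-v)-2\Psi(a)\ge av^2/2$. By the symmetry of $\Omega$,
$$F_y(r)-F_x(r)-\gamma\mu(\Omega)\ge c\,t\,a\,r^{d+2}\qquad(r\le r_0).\tag{10}$$

*Step 3: equalizing the densities.* We first find a unit vector $u_0$ parallel to $\mathcal F$ with $\partial_{u_0}f(y)\le-ca$. If $\nabla_{\mathcal F}f(\sigma z_0)\ne0$, take $u_0$ opposite to this vector.

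Suppose instead that $\nabla_{\mathcal F}f(\sigma z_0)=0$. If $\xi_0>0$, then $f\circ\sigma-f$ has a local minimum on $\mathcal F$ at $z_0$, so $\nabla_{\mathcal F}f(z_0)=0$ as well. By (9), $\partial_ef$ then has a local maximum on $\mathcal F$ at $z_0$. The Hessian along $\mathcal F$ would annihilate $e$, contrary to Assumption 2. Hence $\xi_0=0$ and $\sigma z_0=z_0$.

Now $\partial_ef$ vanishes at $z_0$ and is nonpositive on $\mathcal F\cap\{\xi\ge0\}$. So $\nabla_{\mathcal F}\partial_ef(z_0)=-\alpha e$ with $\alpha\ge0$, and $\alpha>0$ by Assumption 2. Taylor's formula from $y$ to $x=y+2ae$, together with $q(x)<ta^{7/4}$, gives
$$\partial_ef(y)=(\alpha+o(1))\,a-q(x)/2\ge\alpha a/2.$$
So $u_0=-e$ works.

Let $\nu_0$ be the sum of the inner unit normals of the facets containing $\mathcal F$, and set $u=u_0+\epsilon a\nu_0$. For a small fixed $\epsilon>0$, we still have $\partial_uf\le-ca$ on a segment of length $ca$ that starts at $y$ in direction $u$. Write $y_\theta=y+\theta u$. Since $\gamma<ta\eta^{7/4}$, there is $\tau>0$ with
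$$f(y_\tau)=f(x),\qquad\tau\lesssim t\eta^{7/4}=o(a).\tag{11}$$
Moreover, $y_\tau\in\mathcal X$ and $\partial_uf(y_\tau)<0$.

*Step 4: the cost.* For $r\le r_0$ and $0\le\theta\le\tau$, put $\Omega_\theta=\Omega(y_\theta,r)$ and
$$N(\theta)=F_{y_\theta}(r)-\big(f(y_\theta)-f(x)\big)\mu(\Omega_\theta).$$
Let $A_\theta\lesssim r^{d-1}$ be the area of $\Gamma_\theta=\partial\mathcal X\cap B(y_\theta,r)$. On $\Gamma_\theta$ we have $-u\cdot\nu=\epsilon a$. Applying (5) to $f$ and to the constant function $1$ gives
$$N'(\theta)=\int_{\Omega_\theta}\big(\partial_uf(y_\theta+\zeta)-\partial_uf(y_\theta)\big)\,d\zeta+\epsilon a\int_{\Gamma_\theta}\big(f-f(y_\theta)+f(x)\big)\,dS.$$

The last integrand is at least $\underline c-\gamma\ge\underline c/2$. The divergence theorem applied to $(|\zeta|^2-r^2)/2$ gives $|\int_{\Omega_\theta}\zeta\,d\zeta|\le r^2A_\theta/2$. Expanding $\partial_uf$ to first order, we get
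$$N'(\theta)\ge(ca-Cr^2)A_\theta-Cr^{d+2}\ge-Ca^{-1/2}r^{d+2}.$$
For the second inequality, note that $ca-Cr^2$ is negative only if $r\gtrsim\sqrt a$, and then $r^2A_\theta\lesssim r^{d+1}\lesssim a^{-1/2}r^{d+2}$.

By (11), $\tau a^{-1/2}\lesssim ta\eta^{1/4}=o(ta)$. Since $N(0)=F_y(r)-\gamma\mu(\Omega)$ and $N(\tau)=F_{y_\tau}(r)$, inequality (10) gives, for small $t$,
$$F_{y_\tau}(r)-F_x(r)\ge c\,t\,a\,r^{d+2}\qquad(r\le r_0).\tag{12}$$

*Step 5: conclusion.* Since $x-y_\tau=2ae+o(a)$, Lemma 9 applies for small $t$. Fix such a $t$. Then $(x,y_\tau)$ satisfies (2).

Around interior points we have the locally uniform expansion
$$F_x(r)=V_dr^d\Big(f(x)+\frac{r^2}{2(d+2)}\Delta f(x)+O(r^3)\Big).\tag{13}$$
If $x\in\mathcal X$, then (12) and (13) give $\Delta f(y_\tau)>\Delta f(x)$, so the pair is inverted and of interior type.

If $x\in\partial\mathcal X$, move $y_\tau$ slightly further along $u$, so that its density drops below $f(x)$. Condition (2) survives at small radii because $\mu(\Omega(x,r))\le V_dr^d/2$, and at the remaining radii by continuity. The resulting pair is inverted and of boundary type. ∎

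### 5.4 Proofs Related to the Lower Bounds

**Proof of Proposition 6.** Let $(x_0,y_0)$ be the inverted pair. For any $r_0>0$, condition (2) and compactness give a neighborhood of the pair on which $F_y(r)-F_x(r)\ge c$ for $r_0\le r\le L(y)$. It remains to consider $r\le r_0$, for a small fixed $r_0$.

For the interior type, (13) gives $c_0>0$ such that, near the pair and for $r\le r_0$,
$$F_y(r)-F_x(r)\ge V_dr^d\big(2c_0r^2-(f(x)-f(y))\big).$$
Let $\mathcal P_h$ consist of the nearby pairs with $c_0h^2/2\le f(x)-f(y)\le c_0h^2$. These satisfy (3). Their measure is at least $ch^2$, because $f(x_0)=f(y_0)$ and $\nabla f(y_0)\ne0$.

For the boundary type, choose $c_0$, $r_0$ and the neighborhood so that $B(y,r_0)\subset\mathcal X$, $f(x)-f(y)\ge c_0$, and
$$\inf_{B(y,r_0)}f\ge\big(\tfrac12+2c_0\big)\sup_{B(x,r_0)\cap\mathcal X}f.$$
Let $\mathcal P_h$ consist of the nearby pairs with $\operatorname{dist}(x,\partial\mathcal X)\le c_1h$. Their measure is at least $ch$. If $c_1$ is small, convexity of $\mathcal X$ gives $\mu(\Omega(x,r))\le(\frac12+c_0)V_dr^d$ for $r\ge h$. This proves (3) for $h\le r\le r_0$. For $r\le h$, (3) follows from (4). ∎

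The *maximal correlation* of two random variables is the supremum of the correlations between square-integrable functions of them. We use the theorem of Witsenhausen (1975): if the pairs $(A_j,A_j')$ are independent, then the maximal correlation of the vectors $(A_j)_j$ and $(A'_j)_j$ equals the largest maximal correlation of an individual pair.

**Proof of Proposition 7(i).** Let $X\sim\mathrm P$ and $A=|X-x|$. We modify the two distances $A$ and $|X-y|$ in turn.

*Step 1: removing the local evidence.* By (3) and (4), $(1-\theta)F_x\le F_y$ on $[0,h]$, where $\theta=\min(1,Ch^\beta)$. Define the law of $\widetilde A$ by multiplying the law of $A$ by $1-\theta$ on $[0,h]$, and by the constant that restores total mass one on $(h,\infty)$. Its distribution function satisfies $\widetilde F\le F_x$ everywhere, and $\widetilde F\le F_y$ on $[0,h]$.

The $\chi^2$-divergence of this law from that of $A$ is
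$$\theta^2\,\frac{F_x(h)}{1-F_x(h)}\lesssim h^{d+2\beta}.$$
By Pinsker's inequality, the $n$-fold products of the two laws are within $C\sqrt\kappa$ in total variation.

*Step 2: adding noise.* Fix $r_1$, uniformly over the pairs, with $B(y,r_1)\subset\mathcal X$ and $r_1\le|x-y|/2$, and let $r_2\le r_1/2$. A sphere centered at $x$ that meets $B(y,r_2)$ has area $\lesssim r_2^{d-1}$ in that ball and area $\gtrsim r_1^{d-1}$ in $B(y,r_1)$. Since $d\ge2$, we can fix $r_2$ so small that
$$\Pr\big(|X-y|\le r_2\mid A\big)\le\tfrac12\quad\text{almost surely}.$$
Taking $\kappa$ small ensures that $h\le r_2$.

Let $\epsilon\in(0,1)$ be a constant with $F_y-F_x\ge\epsilon$ on $[r_2,L(y)]$, as provided by (3). Toss an independent coin with success probability $\epsilon$. Set $A'=L(y)$ if the coin succeeds and $|X-y|>r_2$, and set $A'=|X-y|$ otherwise. Then $A'\ge|X-y|$.

The distribution function of $A'$ equals $F_y$ on $[0,r_2]$. It is at least $F_y-\epsilon\ge F_x$ on $[r_2,L(y))$, and it equals $1$ afterwards. So it is at least $\widetilde F$ everywhere, which means that $A'$ is stochastically smaller than $\widetilde A$.

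We also have $\Pr(A'=L(y)\mid A)\ge\alpha:=\epsilon/2$. Thus $(A,A')$ can be generated from some pair $(A,A'')$ by replacing $A''$ with the constant $L(y)$ on an independent event of probability $\alpha$. For any functions $\phi_1,\phi_2$,
$$\operatorname{Cov}\big(\phi_1(A),\phi_2(A')\big)=(1-\alpha)\operatorname{Cov}\big(\phi_1(A),\phi_2(A'')\big),\qquad\operatorname{Var}\phi_2(A')\ge(1-\alpha)\operatorname{Var}\phi_2(A'').$$
So the maximal correlation of $(A,A')$ is at most $\omega:=\sqrt{1-\alpha}<1$.

*Step 3: comparing the scores.* Construct $(A_j,A_j')$ from each $X_j$, using independent coins. With independent standard normal variables $G,G'$ and $\delta>0$, put
$$Y=T(A_1,\dots,A_n)+\delta G,\qquad Y'=T(A_1',\dots,A_n')+\delta G'.$$
Let $m$ be the median of the continuous variable $Y'$. Monotonicity of $T$ and Steps 1 and 2 give $\Pr(Y>m)\ge\frac12-C\sqrt\kappa$. By Witsenhausen's theorem,
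$$\Pr(Y>m\ge Y')=\tfrac12\Pr(Y>m)-\operatorname{Cov}\big(\mathbf 1\{Y>m\},\mathbf 1\{Y'>m\}\big)\ge\frac{1-\omega}4-C\sqrt\kappa.$$

As $\delta\to0$, $\Pr(Y>Y')$ tends to $\mathbb E\,\iota\big(T(A_1,\dots,A_n)-T(A_1',\dots,A_n')\big)$. This is at most $\mathbb E\,\iota(S_n(x)-S_n(y))$, because $A_j'\ge|X_j-y|$. Since $\omega$ does not depend on $\kappa$, a small $\kappa$ completes the proof. ∎

**Proof of Proposition 7(ii).** We first show that, for $0<u<1$,
$$F_x^{-1}(u)-F_y^{-1}(u)\ge c\,u^{(1+\beta)/d}-Ch^{1+\beta}.\tag{14}$$
Let $r=F_y^{-1}(u)\asymp u^{1/d}$. If $r\ge h$, then (3) and (4) give $F_x(r+c'r^{1+\beta})\le u$ for a small constant $c'$, and (14) follows.

If $r<h$, it suffices to show $F_x^{-1}(u)\ge r-Ch^{1+\beta}$. This is trivial for $\beta=0$. For $\beta=2$, suppose that $r':=F_x^{-1}(u)<r$. Since $B(x,h)\subset\mathcal X$,
$$\underline c\,V_d\,(r^d-r'^d)\le F_x(r)-u\le Ch^2r^d,$$
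so $r-r'\le Ch^3$. This proves (14).

Let $U_{(i)}$ be the $i$-th order statistic of $s$ independent uniform variables on $[0,1]$. Then $R^b_{s,(i)}(x)$ has the law of $F_x^{-1}(U_{(i)})$. As in Cai et al. (2025), put $\gamma_{s,i}=\mathbb EU_{(i)}^{1/d}$. Markov's inequality for the binomial distribution gives $\Pr(U_{(i)}\le i/(2s))\le1/2$, so $\gamma_{s,i}\gtrsim(i/s)^{1/d}$. For small $\kappa$, inequalities (14) and (4) and Jensen's inequality yield
$$\mathbb E\big[R^b_{s,(i)}(x)-R^b_{s,(i)}(y)\big]\gtrsim\gamma_{s,i}^{1+\beta}\ge\gamma_{s,i}^3,\qquad\mathbb E\big[R^b_{s,(i)}(x)^2+R^b_{s,(i)}(y)^2\big]\lesssim(i/s)^{2/d}\lesssim\gamma_{s,i}^2.$$

Define $M^2=B^{-1}\sum_b\big(\sum_iw_i^b\gamma_{s,i}\big)^2$, so that $M\gtrsim s^{-1/d}$. By Jensen's and Minkowski's inequalities, $R_n^B(x)-R_n^B(y)$ has mean at least $cM^3$ and variance at most $CM^2/B$. Since $BM^4\gtrsim1$, Cantelli's inequality shows that it is positive with probability bounded away from zero. ∎

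**Proof of Theorem 3.** Proposition 5 provides an inverted pair. Shrink $\kappa$ so that Proposition 6 applies to the values of $h$ chosen below.

For (i), take $h=(\kappa/n)^{1/(d+2\beta)}$. By (1) and Propositions 6 and 7(i), the expected regret is at least $cn^{-4/(d+4)}$ if $\beta=2$, and at least $cn^{-1/d}$ if $\beta=0$. For $d\ge2$ we have $1/d\le4/(d+4)$, so (i) holds in both cases.

For (ii), if $B\ge s^{4/d}$, take $h=\kappa s^{-1/d}$. Propositions 6 and 7(ii) give expected regret at least $ch^4$. If $B<s^{4/d}$, then $n=Bs<s^{(d+4)/d}$, and (i) gives the claim. ∎

### 5.5 Proofs Related to Sharpness

**Proof of Theorem 4.** Let $\chi$ be a smooth function that is not radial and is supported in $B(0,1/2)$. Put
$$f(z)=K-\epsilon_1\big(|z|^2-\epsilon_2\chi(z)\big),$$
where $K$ makes $f$ a density. Choose $\epsilon_2$ so small that $f$ is strongly concave, and $\epsilon_1$ so small that Assumption 1 holds. Then Assumption 2 holds, and $f$ is not centered.

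We claim that, whenever $\gamma:=f(x)-f(y)\ge0$,
$$F_x(r)-F_y(r)\ge r^d(c\gamma-Cr^2)\qquad\text{for all }r>0.\tag{15}$$
By enlarging $C$, we may assume $r\le1/8$. If $|x|,|y|\le3/4$, the claim follows from (13).

On the annulus $3/4\le|z|\le1$, the quantity $F_z(r)$ depends only on $|z|$. By (5), its radial derivative is at most $-cr^d$, since the boundary term is nonpositive. This proves (15) when both points lie in the annulus.

By concavity, $f$ on the inner ball is at least its value on the sphere $|z|=3/4$. So the only remaining case is $|x|<3/4<|y|$. It follows by adding the two previous bounds through a point of that sphere.

For the $1$-distance, $\Phi(u)=(1-u)^s$. By the mean value theorem,
$$\rho(y)-\rho(x)=\int_0^2s(1-u_r)^{s-1}\big(F_x(r)-F_y(r)\big)\,dr,$$
where $u_r\asymp r^d$ lies between $F_x(r)$ and $F_y(r)$. Inserting (15) gives
$$s^{1/d}\big(\rho(y)-\rho(x)\big)\ge c\gamma-Cs^{-2/d}.$$

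By (4), $\Pr(s^{1/d}R^b_{s,(1)}(x)>t)\le e^{-ct^d}$. As $d\ge2$, these rescaled distances are sub-Gaussian, uniformly in $x$ and $s$. Hence
$$\Pr\big(R_n^B(x)\ge R_n^B(y)\big)\le e^{-cB\gamma^2}\qquad\text{for }\gamma\ge C's^{-2/d}.$$

Finally, along each ray from its maximizer, $f$ decreases at rate at least $ct$ at distance $t$. Polar coordinates and $d\ge2$ then show that the image of Lebesgue measure on $\mathcal X$ under $f$ has a bounded density. By (1),
$$\mathbb E\,\mathrm{Reg}(R_n^B)\lesssim\int_0^{C's^{-2/d}}\gamma\,d\gamma+\int_0^\infty\gamma e^{-cB\gamma^2}d\gamma\lesssim s^{-4/d}+\frac1B.\qquad∎$$

## 6. Conclusion

On the ball, radial unimodality is exactly the condition under which bagged $k$-distances can keep their bags small, and it yields regret $O(1/n)$. Every other nondegenerate density has an inverted pair. That single pair limits all monotone distance scores to the rate $n^{-4/(d+4)}$ and forces the bags to grow polynomially.

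Two questions remain open. On the cube, we have shown that being centered is necessary for bounded bags, but we have not determined which centered densities allow them. Theorem 4 shows that the exponents cannot be improved in general, but it does not give the exact rate at each individual density.
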